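\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[top=2cm,bottom=2cm,left=2.8cm,right=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{Marginalism or Egalitarianism: Individual Stability under Linear Sharing Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$-SED value of Choudhury, Borkotokey, Kumar and Sarangi describes a society in which small groups share equally and large groups reward productivity. We ask whether such a society can settle into groups when each player may move to any group that accepts her. Under the Shapley value and under Equal Division, an individually stable partition always exists. We show that, with $n$ players, the $k$-SED value keeps this guarantee only for $k\in\{1,n-1,n\}$. For $n\geq5$, every other threshold fails even in a convex game. More generally, we determine all efficient, linear and strictly aggregate monotonic sharing rules that give an individually stable partition in every game. For $n\geq 5$, either all proper coalitions use one weighted Shapley value, or they all use one weighted surplus division rule. Neither symmetry nor any relation between the rules of different coalitions is assumed. For four players there are additional, asymmetric rules, which we also determine.
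\end{abstract}

\section{Introduction}\label{sec:1}
A value for cooperative games with transferable utilities, or TU games, tells a group how to divide what it produces. It is usually studied on the assumption that all players belong to one group. If the players can choose their groups, the value also determines which groups they wish to be in. In this paper we ask which values always leave them with a partition from which nobody moves.

The Shapley value \cite{shapley} and the Equal Division rule (ED) represent marginalism and egalitarianism, and many compromises between them have been proposed (see for example \cite{joosten,nowak,discount}). Choudhury, Borkotokey, Kumar and Sarangi \cite{source} let the compromise depend on group size. Their $k$-SED value shares equally up to a threshold $k$ and pays marginal contributions beyond it. They motivate it by clans and tribes, whose small size sustains equal sharing.

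In that story the size of a group is given, but a productive member can leave a clan, and a newcomer can push it over the threshold. It is therefore natural to ask whether the two norms can coexist when people move. Since communities usually control admission, we use \emph{individual stability} \cite{dreze,bj}: no player can gain by standing alone, or by entering a group none of whose members is hurt by her arrival. This notion suits the question because both extremes satisfy it. The Shapley value does so because it has a potential \cite{hm}, and the ED because all players rank groups in the same way \cite{fs,ck}.

We show that these two sources of stability cannot be combined. Let each coalition use its own efficient and linear value, under which all members benefit when the worth of that coalition rises. With at least five players, an individually stable partition exists in every game if and only if all proper coalitions use the same weighted Shapley value, or all use the same weighted surplus division rule (Theorem~\ref{thm:main}). In particular the $k$-SED value fails for $2\leq k\leq n-2$ (Corollary~\ref{cor:sed}). The failure does not depend on cooperation being harmful: for $n\geq5$ it occurs in a game with nonnegative dividends (Theorem~\ref{thm:convex}). Earlier characterizations of stable sharing rules concern pure Nash equilibria \cite{crv,gmw} or the core \cite{pycia}, and each leads to one of the two sides. We are not aware of an earlier characterization for individual stability.

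Section~\ref{sec:2} fixes notation and Section~\ref{sec:3} presents the two stable families. Section~\ref{sec:4} proves the characterization, which Section~\ref{sec:5} applies to the $k$-SED values and their mixtures. Section~\ref{sec:6} discusses related results and Section~\ref{sec:7} concludes.

\section{Preliminaries}\label{sec:2}
Let $N=\{1,\dots,n\}$ with $n\geq3$. A game is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$, and $G(N)$ is the space of games. The sizes of $S,T,L$ are written $s,t,\ell$. Juxtaposition denotes union, so that $cd=\{c,d\}$ and $Ld=L\cup\{d\}$. A coalition is \emph{proper} if it differs from $N$. For $T\neq\emptyset$, the game $\mathbf 1_T$ is $1$ at $T$ and $0$ elsewhere, and $u_T$ is $1$ on the supersets of $T$ and $0$ elsewhere. The dividends of $v$ are the coefficients in $v=\sum_T\Delta_Tu_T$. A game with nonnegative dividends is nonnegative, monotonic and convex.

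A \emph{sharing rule} $\Phi$ assigns to each nonempty $S\subseteq N$ and each game $v$ a vector $\Phi(S,v)\in\mathbb R^S$ that depends only on the worths of the subsets of $S$. Thus every coalition applies a value of its own to its subgame. Each of the following axioms is imposed for every $S$.
\begin{enumerate}[\textbf{Axiom} 1.]
\item Efficiency (Eff): $\sum_{i\in S}\Phi_i(S,v)=v(S)$.
\item Linearity (Lin): $\Phi(S,v)$ is linear in $v$.
\item Strict aggregate monotonicity (SAM): raising $v(S)$, with all other worths fixed, strictly raises $\Phi_i(S,v)$ for every $i\in S$.
\item Symmetry (Sym): if $i,j\in S$ and $v(Ti)=v(Tj)$ for all $T\subseteq S\setminus ij$, then $\Phi_i(S,v)=\Phi_j(S,v)$.
\end{enumerate}
A rule satisfying Eff, Sym and Lin is an \emph{ESL rule}. It satisfies SAM, since $\Phi_i(S,\mathbf 1_S)=1/s$.

\begin{definition}
Let $\pi$ be a partition of $N$ and let $i\in B\in\pi$. Player $i$ \emph{can join} $T\in(\pi\setminus\{B\})\cup\{\emptyset\}$ if
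\[
\Phi_i(Ti,v)>\Phi_i(B,v)\qquad\text{and}\qquad\Phi_j(Ti,v)\geq\Phi_j(T,v)\quad\text{for all }j\in T.
\]
The partition is \emph{individually stable}, or simply \emph{stable}, if no such move exists. The rule \emph{guarantees stability} if every $v\in G(N)$ has a stable partition.
\end{definition}

\begin{definition}
A coalition $S$ is \emph{viable} if $\Phi_i(S,v)\geq v(i)$ for all $i\in S$.
\end{definition}
Under Eff, all blocks of a stable partition are viable. Given weights $w\in\mathbb R^N_{++}$, we write $w(S)=\sum_{i\in S}w_i$ and define the \emph{gain} of $i$ in $S$ by
\[
\sigma_i(S)=\frac{\Phi_i(S,v)-v(i)}{w_i}.
\]
For any choice of weights, a player ranks coalitions by her gains.

\section{Two stable families}\label{sec:3}
The \emph{weighted Shapley value} \cite{ks} and the \emph{weighted surplus division rule} with parameters $\theta\in\mathbb R^N$ are
\[
\Phi^w_i(S,v)=\sum_{T\subseteq S:\,i\in T}\frac{w_i}{w(T)}\Delta_T,\qquad
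\Phi_i^{w,\theta}(S,v)=\theta_iv(i)+\frac{w_i}{w(S)}\Big(v(S)-\sum_{j\in S}\theta_jv(j)\Big).
\]
With equal weights, the second rule is the ED for $\theta\equiv0$ and the equal surplus division (CIS) value \cite{df} for $\theta\equiv1$. Put
\[
P(S)=\sum_{T\subseteq S:\,t\geq2}\frac{\Delta_T}{w(T)},\qquad
\mu(S)=\frac{v(S)-\sum_{j\in S}\theta_jv(j)}{w(S)},\qquad r_i=\frac{(1-\theta_i)v(i)}{w_i}.
\]
Call $S$ \emph{marginalist} if $\Phi(S,\cdot)=\Phi^w(S,\cdot)$, and \emph{egalitarian} if $\Phi(S,\cdot)=\Phi^{w,\theta}(S,\cdot)$. The gains in these two cases are, respectively,
\begin{equation}\label{eq:gains}
\sigma_i(S)=P(S)-P(S\setminus i)\qquad\text{and}\qquad\sigma_i(S)=\mu(S)-r_i .
\end{equation}
Under Eff, the differences between the gains in $S$ determine the gains. Hence $S$ is marginalist if $\sigma_i(S)+P(S\setminus i)$ is independent of $i\in S$ in every game, and egalitarian if $\sigma_i(S)+r_i$ is. The numbers $v(i)$, together with either $(P(S))_{s\geq2}$ or $(\mu(S))_{s\geq2}$, are linear coordinates on $G(N)$, because the change of variables is triangular. We may therefore prescribe them freely.

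The next proposition combines two known arguments (see \cite{hm,suk} and \cite{ck}). We include it to show that the rule used by $N$ is irrelevant.

\begin{proposition}\label{prop:suff}
An efficient rule guarantees stability if all proper coalitions are marginalist, or if all are egalitarian.
\end{proposition}
\begin{proof}
If $N$ is viable, then $\{N\}$ is stable. Suppose it is not, and consider the partitions other than $\{N\}$ and the moves between them.

In the marginalist case a move raises $\sum_{B\in\pi}P(B)$ by the increase in the mover's gain. In the egalitarian case give each player the label $\mu(B)$ of her block $B$. If $i$ leaves $B$ and joins $T$, then $\mu(Ti)>\mu(B)$, and $\mu(Ti)\geq\mu(T)$ when $T\neq\emptyset$. The number of labels that are at least $x$ does not fall for any $x\geq\mu(Ti)$, and it rises for $x=\mu(Ti)$. So the list of labels, sorted in decreasing order, rises lexicographically.

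In both cases some $\pi\neq\{N\}$ admits none of these moves, and in particular its blocks are viable. A move from $\pi$ to $\{N\}$ would make $N$ viable. Thus $\pi$ is stable.
\end{proof}

\section{Characterization}\label{sec:4}
\begin{theorem}\label{thm:main}
Let $\Phi$ satisfy Eff, Lin and SAM. Suppose that $n\geq5$, or that $n\geq3$ and $\Phi$ satisfies Sym. The following are equivalent:
\begin{enumerate}[\rm(1)]
\item $\Phi$ guarantees stability.
\item Either there is $w$ such that $\Phi=\Phi^w$ on all proper coalitions, or there are $w,\theta$ such that $\Phi=\Phi^{w,\theta}$ on all proper coalitions.
\end{enumerate}
Under Sym, the rules in {\rm(2)} are the Shapley value and the affine combinations of the ED and the CIS value.
\end{theorem}
By Proposition~\ref{prop:suff} we need only derive (2) from (1). We proceed by the size of the coalition. Throughout the proof, $\Phi$ satisfies Eff, Lin and SAM.

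\begin{remark}\label{rem:complete}
Suppose worths are given on a family $\mathcal F$ that contains the singletons and is closed under taking subsets. Visit the other coalitions in order of increasing size and give each a sufficiently low worth. By Lin and SAM this makes all of them nonviable, and it changes no payoff within $\mathcal F$. Every game constructed in this section is understood to be completed in this way.
\end{remark}

\subsection{A cycle of moves}
Let $c,d,e$ be distinct players outside a possibly empty set $L$, and put $S=Lcd$. We shall arrange that $d$ joins $L$, that $c$ leaves $e$ to follow her, and that $d$ then leaves to join $e$. Let $\mathcal B$ consist of the singletons, the nonempty subsets of $L$, and $Ld$, $S$, $ce$, $de$.

A game is \emph{increasing on $L$} if $\sigma_i(A)<\sigma_i(B)$ whenever $A,B\subseteq L$, $i\in A\cap B$ and $|A|<|B|$. A stable partition then has at most one block contained in $L$. Indeed, given two such blocks, a member of the weakly smaller one can join the other.

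\begin{lemma}\label{lem:cycle}
Let $v$ be increasing on $L$ and satisfy
\begin{itemize}
\item[\rm(C1)] if $L\neq\emptyset$, then $\sigma_d(Ld)>0$ and $\sigma_a(Ld)\geq\sigma_a(L)$ for all $a\in L$;
\item[\rm(C2)] $\sigma_c(S)>\sigma_c(ce)>0$, and $\sigma_i(S)\geq\sigma_i(Ld)$ for all $i\in Ld$;
\item[\rm(C3)] $\sigma_d(de)>\sigma_d(S)$ and $\sigma_e(de)>0$.
\end{itemize}
Then the following hold.
\begin{itemize}
\item[\rm(a)] A stable partition with all blocks in $\mathcal B$ has the blocks $de$, $\{c\}$ and, if nonempty, $L$. There is no such partition if $\sigma_e(ce)>\sigma_e(de)$.
\item[\rm(b)] Let $m\in L$. No stable partition has all its blocks in $\mathcal B\cup\{Lc,dem\}$ if
\[
\sigma_m(dem)>\sigma_m(Lc),\qquad\sigma_d(dem)\geq\sigma_d(de),\qquad\sigma_e(ce)>\sigma_e(dem)\geq\sigma_e(de).
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) If $S$ is a block, then $e$ is alone and $d$ can join her. If $Ld$ is a block, then $c$ is alone or with $e$, and can join $Ld$. So neither is a block. Hence $L$, if nonempty, is a union of blocks and therefore a single block. Player $d$ is not alone: for $L=\emptyset$ this was just excluded, and otherwise she could join $L$. Thus $de$ is a block and $c$ is alone. If $\sigma_e(ce)>\sigma_e(de)$, then $e$ can join $c$.

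(b) By (a), one of $dem$ and $Lc$ is a block. If $dem$ is, then $c$ is alone and $e$ can join her. If $Lc$ is, then either $de$ is a block and $m$ can join it, or $d$ and $e$ are both alone and $d$ can join $e$.
\end{proof}

In Lemmas~\ref{lem:pairs}--\ref{lem:marg} we assume that $\Phi$ guarantees stability.

\subsection{Pairs and a basic inequality}
\begin{lemma}\label{lem:pairs}
There are $w$ and $\theta$ for which all pairs are egalitarian.
\end{lemma}
\begin{proof}
Let $\lambda_{ij}=\Phi_i(ij,\mathbf 1_{ij})>0$ and $\rho_{ij}=\lambda_{ij}/\lambda_{ji}$. Suppose that $\rho_{cd}\rho_{de}\rho_{ec}>1$. Then there are positive worths with
\[
\lambda_{dc}v(cd)<\lambda_{de}v(de),\qquad\lambda_{ed}v(de)<\lambda_{ec}v(ce),\qquad\lambda_{ce}v(ce)<\lambda_{cd}v(cd).
\]
If all singletons have worth zero, Lemma~\ref{lem:cycle}(a) with $L=\emptyset$ shows that no partition is stable. Hence the product is at most $1$, and reversing the triangle shows that it equals $1$. Taking $w_1=1$ and $w_i=\rho_{i1}$ for $i\neq1$ gives $\rho_{ij}=w_i/w_j$.

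With these weights, $D_{ij}=\sigma_i(ij)-\sigma_j(ij)$ does not depend on $v(ij)$. So $D_{ij}=\kappa_{ji}v(j)-\kappa_{ij}v(i)$ for some constants $\kappa_{ij}$. Suppose that $D=D_{cd}+D_{de}+D_{ec}>0$ for some singleton worths. Choose the worths of the three pairs so that
\[
\sigma_d(cd)=H,\qquad\sigma_d(de)=H+D/3,\qquad\sigma_e(ce)=\sigma_e(de)+D/3 .
\]
Then $\sigma_c(cd)=\sigma_c(ce)+D/3$, and all six gains are positive for large $H$. Again no partition is stable. So the linear form $D$ is nowhere positive and must vanish. Its coefficient of $v(c)$ gives $\kappa_{cd}=\kappa_{ce}$. We can therefore write $\kappa_{ij}=(1-\theta_i)/w_i$, and then $D_{ij}=r_j-r_i$.
\end{proof}

Fix these $w$ and $\theta$. For a proper coalition $S$ with $s\geq3$ and distinct $c,d\in S$, put $L=S\setminus cd$, choose $e\notin S$, and define the linear form
\[
E_{cd}=\big(\sigma_c(S)+r_c\big)-\big(\sigma_d(S)+r_d\big).
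\]
For every $a\in L$ we have
\begin{equation}\label{eq:cocycle}
E_{dc}=-E_{cd},\qquad E_{cd}+E_{da}+E_{ac}=0 .
\end{equation}
A \emph{side coalition} is a subset of $S$ that has at least two members, meets $\{c,d\}$, and differs from $Lc$, $Ld$ and $S$.

\begin{lemma}\label{lem:test}
The form $E_{cd}$ does not depend on $v(S)$. Moreover, $E_{cd}\leq0$ whenever $v$ is increasing on $L$, {\rm(C1)} holds, and $Lc$ and all side coalitions are nonviable.
\end{lemma}
\begin{proof}
Games with these properties exist: choose the worths in order of size, high for $Ld$ and the subsets of $L$, and low for $Lc$ and the side coalitions. The properties do not involve $v(S)$. Take any such game and suppose that $E_{cd}>0$ for all large $v(S)$. Make $v(S)$ so large that, in addition, $\sigma_i(S)\geq\sigma_i(Ld)$ for $i\in Ld$ and $H=\sigma_d(S)+r_d>\max(r_c,r_e)$. Choose
\[
H<\mu(de)<\mu(ce)<H+E_{cd}.
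\]
By \eqref{eq:gains}, conditions (C2) and (C3) hold and $\sigma_e(ce)>\sigma_e(de)$. All viable coalitions lie in $\mathcal B$, so no partition is stable by Lemma~\ref{lem:cycle}(a), a contradiction.

It follows that the coefficient of $v(S)$ in $E_{cd}$ is not positive. The same holds for $E_{dc}$, so it is zero. The same contradiction now proves the inequality.
\end{proof}
Consequently, by changing $v(S)$ we can add any common constant to the gains in $S$.

\subsection{Triples}
The two families separate at size three. Let $\nu(ij)=\mu(ij)-\max(r_i,r_j)$ be the smaller of the two gains in the pair $ij$.

\begin{lemma}\label{lem:triples}
Let $n\geq4$. There is a function $\beta$ from pairs to $\{0,1\}$, taking equal values on disjoint pairs, such that for every triple $S$ and every game
\begin{equation}\label{eq:triple}
\sigma_i(S)+r_i+\beta(S\setminus i)\,\nu(S\setminus i)\quad\text{is independent of }i\in S.
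\end{equation}
If $\beta\not\equiv0$, then $\theta\equiv1$.
\end{lemma}
\begin{proof}
\emph{Step 1: the form of the rule.} Let $S=acd$. The form $E_{cd}$ is linear in the singleton worths and in $\mu(ac),\mu(ad),\mu(cd)$. Hence
\[
E_{cd}=x_1\nu(ac)+x_2\nu(ad)+x_3\nu(cd)+h\big(v(a),v(c),v(d)\big)
\]
for constants $x_1,x_2,x_3$ and some function $h$. By Lemma~\ref{lem:test}, $E_{cd}\leq0$ if $\nu(ad)>0$ and $\nu(ac),\nu(cd)<0$. By continuity, and by exchanging $c$ and $d$, we get $E_{cd}=0$ if $\nu(ac)=\nu(ad)=0$ and $\nu(cd)<0$. So $x_3=0$, $h=0$ and $x_1\geq0\geq x_2$. This applies to every ordered pair in $S$. Comparing coefficients in \eqref{eq:cocycle}, we find numbers $\beta(S\setminus i;i)\geq0$ such that
\[
\sigma_i(S)+r_i+\beta(S\setminus i;i)\,\nu(S\setminus i)
\]
is independent of $i\in S$. Call this common number the \emph{level} of $S$. It can be prescribed through $v(S)$.

\emph{Step 2: two overlapping triples.} Let $m,c,d,e$ be distinct, and put $x=\beta(mc;d)$ and $y=\beta(de;m)$. We claim that
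\begin{equation}\label{eq:xy}
x>0\quad\Longrightarrow\quad x\leq1\leq y .
\end{equation}
Otherwise $x>0$, and $x>1$ or $y<1$. Taking $H>0$ small in the first case and large in the second, we have $\max(H,1+yH)<H+x$. Choose $z<z'$ strictly between these two numbers. Give the singletons worth zero, and set
\[
\mu(mc)=1,\quad\mu(md)=\eps,\quad\mu(cd)=\mu(me)=-\eps,\quad\mu(de)=H+\eps,\quad\mu(ce)=z'.
\]
Give $mcd$ the level $H+x$ and $dem$ the level $z$. In $mcd$, player $d$ gains exactly $H$, while $m$ and $c$ gain $H+x+O(\eps)$. In $dem$, players $d$ and $e$ gain $z+O(\eps)$, while $m$ gains $z-yH+O(\eps)$, where $z-yH>1$. For small $\eps>0$, all hypotheses of Lemma~\ref{lem:cycle}(b) hold with $L=\{m\}$. Since $cd$ and $me$ are nonviable, no partition is stable. This proves \eqref{eq:xy}.

\emph{Step 3: the coefficients.} By \eqref{eq:xy} all coefficients lie in $[0,1]$. Let $A$ and $B$ be disjoint pairs with $\beta(A;d)>0$ for some $d\in B$. Then \eqref{eq:xy} gives $\beta(B;m)=1$ for both $m\in A$, and a second application gives $\beta(A;j)=1$ for both $j\in B$. The second member of $B$ was arbitrary. So $\beta(A;\cdot)$ is a constant $\beta(A)\in\{0,1\}$, and disjoint pairs have the same constant.

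If $\beta\not\equiv0$, it follows that every player $c$ lies in a pair $ac$ with $\beta(ac)=1$. Take $S=acd$. On the games with $v(a)=v(d)=0$ we have
\[
E_{cd}=\mu(ac)-\max(0,r_c)-\beta(ad)\mu(ad).
\]
This is linear in $v$ only if $\theta_c=1$.
\end{proof}

\subsection{Larger coalitions}
We now show that the norm of the small coalitions is forced on the large ones. In both lemmas $4\leq s\leq n-1$, so that $\ell\geq2$, and $m$ is a fixed member of $L$. Note that $mc$ and $md$ are side coalitions.

\begin{lemma}\label{lem:egal}
If all coalitions of size less than $s$ are egalitarian, then so is $S$.
\end{lemma}
\begin{proof}
Let $U$ be the set of games that are increasing on $L$, in which all side coalitions are nonviable, and in which both $\mu(Lc)$ and $\mu(Ld)$ exceed $\max(\mu(L),r_c,r_d)$. This set is nonempty and open, and (C1) holds on it.

Suppose that $E_{cd}>0$ at some $v\in U$. Raise $v(S)$ until $\sigma_i(S)\geq\sigma_i(Ld)$ for $i\in Ld$ and $H=\sigma_d(S)+r_d>\max(\mu(Lc),r_c,r_e)$. Make $me$ nonviable and choose
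\[
H<\mu(de)<\mu(dem)<\mu(ce)<H+E_{cd}.
\]
The coalitions $Lc$, $de$, $ce$ and $dem$ are egalitarian, so Lemma~\ref{lem:cycle}(b) applies and no partition is stable. Hence $E_{cd}\leq0$ on $U$. The definition of $U$ is symmetric in $c$ and $d$, so $E_{cd}=0$ on $U$. A linear form that vanishes on a nonempty open set is zero. As $c$ and $d$ were arbitrary, $S$ is egalitarian.
\end{proof}

\begin{lemma}\label{lem:marg}
If $\theta\equiv1$ and all coalitions of size less than $s$ are marginalist, then so is $S$.
\end{lemma}
\begin{proof}
Here $r_i=0$ for all $i$.

\emph{Step 1: reduction to one parameter.} Let $V$ be the subspace on which $P(Lc)=P(Ld)=P(L)$. Let $U$ consist of the games in $V$ that are increasing on $L$, in which all side coalitions are nonviable, and in which
\begin{equation}\label{eq:accept}
P(Lc\setminus a)<P(L\setminus a)\quad\text{and}\quad P(Ld\setminus a)<P(L\setminus a)\qquad\text{for all }a\in L.
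\end{equation}
Then $U$ is open in $V$. It contains a game $v^0\in V$ with zero singleton worths, with $P(T)=t(t-1)$ for $T\subseteq L$, and with $P(T)=-t$ for side coalitions $T$. Indeed, in $v^0$ each member of $T\subseteq L$ gains $2(t-1)$, and $c$ and $d$ have negative gains in every side coalition containing them.

Take $v\in U$, raise $P(Ld)$ by $\eps>0$, and lower $P(Lc)$ by $\eps$. Then $Lc$ is nonviable and \eqref{eq:accept} gives (C1), so Lemma~\ref{lem:test} applies. Letting $\eps\to0$ and using the symmetry of $U$ in $c,d$, we obtain $E_{cd}=0$ on $U$, hence on $V$. Therefore
\[
E_{cd}=\gamma_{cd}\big(P(Lc)-P(L)\big)-\gamma'_{cd}\big(P(Ld)-P(L)\big)
\]
for some constants. In the three-term identity \eqref{eq:cocycle}, the coordinate $P(S\setminus cd)$ occurs only in $E_{cd}$, so $\gamma'_{cd}=\gamma_{cd}$. The coordinate $P(S\setminus d)$ then gives $\gamma_{cd}=\gamma_{da}$, and $E_{dc}=-E_{cd}$ gives $\gamma_{dc}=\gamma_{cd}$. Thus all these constants have a common value $\gamma$, and
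\begin{equation}\label{eq:gamma}
\sigma_i(S)=z-\gamma P(S\setminus i)\qquad(i\in S),
\end{equation}
where $z$ can be prescribed through $v(S)$. The perturbed games above have $E_{cd}=-2\gamma\eps$, so $\gamma\geq0$.

It remains to show that $\gamma=1$. In each of the next two steps we start from $\eps v^0$, with $\eps>0$ small, and change only the listed coordinates.

\emph{Step 2: $\gamma>1$ is impossible.} Set $z=1+\gamma$ and
\begin{gather*}
P(Lc)=1,\quad P(Ld)=P(L)+\eps,\quad P(de)=1+\eps,\quad P(me)=-\eps,\\
2<P(dem)<P(ce)<1+\gamma .
\end{gather*}
Condition (C1) holds as in Step 1, and the gains in $Ld$ are $O(\eps)$. In $S$, player $d$ gains exactly $1$ and the others gain $1+\gamma+O(\eps)$. In $dem$, players $d$ and $e$ gain $P(dem)+O(\eps)$. Player $m$ gains $P(dem)-1-\eps$ there, which exceeds her gain $1+O(\eps)$ in $Lc$. So Lemma~\ref{lem:cycle}(b) applies and no partition is stable.

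\emph{Step 3: $0\leq\gamma<1$ is impossible.} Let $K=L\setminus m$, which is nonempty. Set
\begin{gather*}
P(Ld)=P(ce)=1,\quad P(Lc)=P(L)-\eps,\quad P(Kd)=P(K)+\eps,\\
P(mc)=2\ell\eps,\quad P(me)=-\eps,\quad 1+\gamma<z<P(de)<P(mce)<2 .
\end{gather*}
The coalitions $Lc$ and $me$ are nonviable. Raising $P(Kd)$ and $P(mc)$ can only lower gains in the other side coalitions. Hence all viable coalitions lie in $\mathcal B\cup\{Kd,mc,mce\}$.

The gains in $L$, $Kd$ and $mc$ are $O(\eps)$, and those in $Ld$ are $1+O(\eps)$. In $S$, player $c$ gains $z-\gamma>1$ and the others gain $z+O(\eps)$. So (C1)--(C3) hold. In $mce$, player $m$ gains $P(mce)-1\in(0,1)$, while $c$ and $e$ gain $P(mce)+O(\eps)$. A stable partition would fall under one of four cases.
\begin{enumerate}[(i)]
\item $Kd$ is a block. Then $m$ is alone, in $mc$, or in $mce$. In each case she can join $Kd$.
\item $mce$ is a block and $Kd$ is not. Then $d$ is alone, and $K$ is a union of blocks, hence a block. Player $d$ can join $K$, since she gains $\eps$ and the gain of each $a\in K$ rises by $\eps+P(K\setminus a)-P(Kd\setminus a)>0$.
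\item $mc$ is a block. Then $e$ is alone or in $de$, and she can join $mc$.
\item All blocks lie in $\mathcal B$. By Lemma~\ref{lem:cycle}(a), $L$ and $\{c\}$ are blocks. Then $m$ can join $c$, since $2\ell\eps>2(\ell-1)\eps$.
\end{enumerate}
So no partition is stable. We conclude that $\gamma=1$, and $S$ is marginalist by \eqref{eq:gamma}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (1) and take $w,\theta$ from Lemma~\ref{lem:pairs}. Under Sym, the games $\mathbf 1_{ij}$ and $\mathbf 1_i+\mathbf 1_j$, played by the pair $ij$, give $w_i=w_j$ and $\theta_i=\theta_j$. For $n=3$ there is nothing more to prove.

For $n\geq4$ we claim that $\beta$ in Lemma~\ref{lem:triples} is constant. If $n\geq5$, any two intersecting pairs are both disjoint from some third pair, which proves the claim. Under Sym, apply \eqref{eq:triple} to a game with zero singleton worths in which all pairs have worth $1$. The gains in any triple are equal, so its three pairs have the same $\beta$, and the claim follows again.

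If $\beta\equiv0$, all triples are egalitarian, and induction with Lemma~\ref{lem:egal} shows that all proper coalitions are. If $\beta\equiv1$, then $\theta\equiv1$ and $\nu=\mu=P$ on pairs. So all pairs and triples are marginalist, and induction with Lemma~\ref{lem:marg} completes the proof.
\end{proof}

\subsubsection*{The role of the axioms in Theorem~\ref{thm:main}}
Each of the following rules guarantees stability and satisfies two of Eff, Lin and SAM, but is not of the form (2).

\noindent\textbf{Without Eff}: take $\Phi_i(S,v)=v(S)-v(S\setminus i)$. A partition of maximum total worth is stable.

\noindent\textbf{Without Lin}: divide $v(S)$ in proportion to $1+v(i)^2$. All players rank coalitions by $v(S)/\sum_{j\in S}(1+v(j)^2)$, so the lexicographic argument of Proposition~\ref{prop:suff} applies.

\noindent\textbf{Without SAM}: pay $i$ her marginal contribution to $\{j\in S:j<i\}$. Let the players $1,\dots,n$ in turn choose a best option among entering an existing block and starting a new one. Later choices do not affect what any option pays to an earlier player, so the result is stable.

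\subsection{Four players}
Without Sym, Theorem~\ref{thm:main} is false for $n=4$. Each of the three ways to split $N$ into two pairs can then carry its own norm.

\begin{proposition}\label{prop:four}
Let $n=4$ and let $\Phi$ satisfy Eff, Lin and SAM. Then $\Phi$ guarantees stability if and only if it equals some $\Phi^{w,\theta}$ on all proper coalitions, or the following holds. There are weights $w$ and a function $\beta$ from pairs to $\{0,1\}$, equal on complementary pairs, such that all pairs are marginalist and $\sigma_i(S)+\beta(S\setminus i)P(S\setminus i)$ is independent of $i\in S$ for every triple $S$ and every game.
\end{proposition}
\begin{proof}
Necessity follows from Lemmas~\ref{lem:pairs} and~\ref{lem:triples}. For sufficiency, consider a rule of the second kind. We may assume that $N$ is nonviable and that $P$ is positive on some pair, since otherwise $\{N\}$ or the partition into singletons is stable. For a pair $D$ write $\bar D=N\setminus D$ and
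\[
f(D)=P(D)+\beta(D)P(\bar D)^+,\qquad\text{where }x^+=\max(x,0).
\]
Let $A$ maximize $f$. We can take $P(A)>0$, since otherwise $P(\bar A)\geq f(A)>0$ and $\bar A$ is also a maximizer. Let $\pi$ consist of $A$ and $\bar A$, with $\bar A$ split into singletons if $P(\bar A)<0$. In that case $P(A)=f(A)\geq P(D)$ for all pairs $D$. Hence, in either case, no move from $\pi$ ends in a singleton or a pair.

If $\pi$ is not stable, some player $c$ can therefore join a block $B\in\{A,\bar A\}$. Write $\bar B=ce$. The triple $S=Bc$ is viable, and its level $z$ satisfies $z>P(ce)^++\beta(B)P(B)$. For either value of $\beta(B)$ this gives $\max(z,P(B))\geq\max(f(B),f(ce))=f(A)$.

We claim that $\{S,\{e\}\}$ is stable. Player $e$ cannot join $S$, as $N$ is nonviable, and $c$ does not wish to join $e$. If $d\in B$ could join $e$, then $f(de)\geq P(de)>\sigma_d(S)\geq P(B)$ and $f(de)\geq P(de)+\beta(de)P(S\setminus d)>z$. This would give $f(de)>f(A)$, a contradiction.
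\end{proof}

\section{The $k$-SED and $\alpha$-SED values}\label{sec:5}
For $k\in\{1,\dots,n\}$, let $\Phi^k$ be the rule under which coalitions of size at most $k$ use the ED and larger ones use the $k$-SED value of \cite{source}. That is, for $s\geq k$,
\begin{equation}\label{eq:sed}
\Phi^k_i(S,v)=\sum_{\substack{T\subseteq S:\,i\in T\\t=k}}\frac{(k-1)!(s-k)!}{s!}v(T)+\sum_{\substack{T\subseteq S:\,i\in T\\t>k}}\frac{(t-1)!(s-t)!}{s!}\big(v(T)-v(T\setminus i)\big).
\end{equation}
For a probability vector $\alpha=(\alpha_1,\dots,\alpha_n)$, the $\alpha$-SED rule is $\sum_k\alpha_k\Phi^k$. These are ESL rules.

\begin{corollary}\label{cor:sed}
For $n\geq4$, the $\alpha$-SED rule guarantees stability if and only if $\alpha_1=1$ or $\alpha_{n-1}+\alpha_n=1$. For every $n\geq3$, $\Phi^k$ guarantees stability if and only if $k\in\{1,n-1,n\}$.
\end{corollary}
\begin{proof}
In the listed cases the rule is the Shapley value or the ED on all proper coalitions, so Proposition~\ref{prop:suff} applies. For the converse let $n\geq4$ and $b_t=\alpha_1+\dots+\alpha_t$. For $i\in T\subsetneq S$ the rule gives
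\[
\Phi_i(S,\mathbf 1_T)=b_t\frac{(t-1)!(s-t)!}{s!}.
\]
Apply Theorem~\ref{thm:main}. If the rule is the Shapley value on proper coalitions, then $b_1=1$. Otherwise it equals $(1-\theta)\mathrm{ED}+\theta\,\mathrm{CIS}$ there for some real $\theta$. Taking $t=1$ gives $b_1=\theta(s-1)$ for both $s=2$ and $s=3$, so $\theta=0$. Taking $t=n-2$ and $s=n-1$ then gives $b_{n-2}=0$.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:main}, an ESL rule that guarantees stability for some $n\geq4$ has $\Phi_1(123,\mathbf 1_{12})\in\{0,1/6\}$. This number is $\delta/6$ for the egalitarian Shapley value \cite{joosten} and for the discounted Shapley value \cite{discount} with parameter $\delta\in(0,1)$. It is $1/18$ for the solidarity value \cite{nowak}. So none of these guarantees stability for any $n\geq4$. Under an ESL rule, adding $C\sum_iu_i$ to a game changes no gain. Hence the counterexamples can be taken nonnegative and monotonic.
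\end{remark}

The games of Section~\ref{sec:4} exclude coalitions by giving them very low worths. For the $k$-SED value this is unnecessary, because redistribution alone can drive a productive player out.

\begin{theorem}\label{thm:convex}
Let $n\geq5$ and $2\leq k\leq n-2$. There is a game with nonnegative dividends, hence a convex game, that has no stable partition under $\Phi^k$.
\end{theorem}
\begin{proof}
Take $w\equiv1$. Only the dividends of coalitions of size at least two matter, since adding $C\sum_iu_i$ changes no gain. It also suffices to find an example on at most $n$ players. Indeed, a further player $j$ can be introduced with the single new dividend $\Delta_j=q$. For $j\in T$ and $t\geq2$ we have $\Phi^k_j(T,u_j)=1-(\min(k,t)-1)/t<1$. For large $q$ she is therefore alone in every stable partition, and deleting her leaves a stable partition of the old game.

\emph{Case $k\geq3$.} The players are $Lcde$, with $\ell=k-1$. Put $S=Lcd$ and $g(T)=|T\cap L|\,(|T\cap L|-\ell)$. Apart from singletons, the only nonzero dividends of $g$ are those of the pairs in $L$, which equal $2$. Also $g\leq0$, with strict inequality exactly when $\emptyset\neq T\cap L\neq L$. For large $M$ let
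\[
v=Mg+10u_c+5u_e+7u_{ce}+7u_{de}+k\,u_{Ld}+(9k-10)u_{Lc}+y\,u_S,
\]
where $y$ is chosen so that $\Phi^k_d(S,v)=5$.

Let $t>k$ and $i\in T\cap\{c,d,e\}$. Player $i$ is null in $g$. Moreover, $T$ has a subset consisting of $i$, one more of $c,d,e$, and $k-2$ members of $L$, and $g$ is negative on this subset. By \eqref{eq:sed},
\begin{equation}\label{eq:neg}
\Phi^k_i(T,g)<0 .
\end{equation}
With $T=S$ and $i=d$, this shows that $y>0$ for large $M$.

Every coalition outside $\mathcal B$ is nonviable. In $cd$, $cde$ and $Lc$, player $c$ receives $5$, $29/3$ and $9$, all less than $v(c)=10$. In $Le$, player $e$ receives $5/k<5=v(e)$. Every other $T\notin\mathcal B$ with $t\leq k$ contains one of $c,d,e$ and has $g(T)<0$, so that player's payoff tends to $-\infty$ with $M$. Every $T\neq S$ with $t>k$ contains $e$. Her payoff tends to $-\infty$ by \eqref{eq:neg}, since $\Phi^k_e(T,u_S)=0$.

Each member of $T\subseteq L$ receives $M(t-\ell)$, so $v$ is increasing on $L$. The members of $L$, $Ld$, $de$ and $ce$ receive $0$, $1$, $6$ and $11$ each, respectively. Since $s=k+1$, formula \eqref{eq:sed} shows that $\Phi^k_i(S,v)+v(S\setminus i)/k$ is independent of $i$. For $i=d$ it equals $14$. So in $S$ player $c$ receives $13$, and the payoffs of the members of $L$ tend to $+\infty$. Thus (C1)--(C3) hold and $e$ prefers $ce$ to $de$. By Lemma~\ref{lem:cycle}(a), no partition is stable.

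\emph{Case $k=2$.} Take $\ell=2$, so that there are five players, and let
\[
v=360u_c+300u_d+360u_e+2u_L+4u_{ce}+62u_{de}+303u_{Lc}+303u_{Ld}.
\]
For $t\geq2$, formula \eqref{eq:sed} gives
\[
\sigma_i(T)=\sum_{\substack{R\subseteq T:\,i\in R\\|R|\geq2}}\frac{\Delta_R}{|R|}\;-\;\frac1{t(t-1)}\sum_{j\in T}\big(v(i)-v(j)\big).
\]
The gains in the coalitions of $\mathcal B$ other than singletons are as follows.
\[
\begin{array}{c|ccccc}
 &L&Ld&Lcd&de&ce\\\hline
a\in L&1&152&258&&\\
c&&&36&&2\\
d&&1&56&61&\\
e&&&&1&2
\end{array}
\]
So $v$ is increasing on $L$, (C1)--(C3) hold, and $e$ prefers $ce$ to $de$. If $T$ contains $e$ and meets $L$, the first sum in $\sigma_e(T)$ is at most $33$. The term subtracted is at least $180,60,35,39$ for $t=2,3,4,5$, so $T$ is nonviable. In $Lc$, $cd$ and $cde$, player $c$ gains $-19$, $-30$ and $-8$. The remaining coalitions outside $\mathcal B$ are $ac$, $ad$ and $acd$ with $a\in L$. In these the first sum vanishes, so the member with the largest singleton worth has a negative gain. Again Lemma~\ref{lem:cycle}(a) shows that no partition is stable.
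\end{proof}

\section{Comparison with existing results}\label{sec:6}
Chen, Roughgarden and Valiant \cite{crv} and Gopalakrishnan, Marden and Wierman \cite{gmw} show that guaranteeing a pure Nash equilibrium in cost sharing games requires a generalized weighted Shapley value. There, the users of a resource cannot refuse a newcomer, and counterexamples may use many resources and restricted action sets. Here each player belongs to one group, entry needs consent, and only the worths can be chosen. Consent admits a second family of rules, so a proof cannot simply aim at a potential.

For the core, Farrell and Scotchmer \cite{fs} obtain stable partitions from equal sharing. Pycia \cite{pycia} proves, under richness assumptions, that core stability in all states is equivalent to pairwise aligned preferences, and relates the corresponding sharing rules to Nash bargaining. Alcalde-Unzu, Gallo, Inarra and Moreno-Ternero \cite{agim} characterize by a solidarity axiom the rules that induce non-circular preferences. They also give an example in which the grand coalition uses a different rule without harming core stability. These conditions do not cover the Shapley value, under which two players can rank their common coalitions in opposite ways.

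Several ingredients of our argument come from this literature. The existence arguments in Proposition~\ref{prop:suff} are known. The case $L=\emptyset$ of Lemma~\ref{lem:cycle} is the familiar roommate cycle of Gale and Shapley \cite{gs}. Deriving consistent weights from the absence of cycles, as in Lemma~\ref{lem:pairs}, is an idea also used in \cite{crv,gmw}. What we add is the dichotomy at size three, its propagation to all proper coalitions using only one outside player, the four-player exceptions, and the convex counterexamples.

\section{Conclusion}\label{sec:7}
We asked whether equal sharing in small groups and marginalism in large ones can coexist with individual mobility. Under the $k$-SED value with $k\geq2$, a stable partition can fail to exist as soon as the population exceeds the threshold by two. This is not peculiar to that value. Among ESL rules, only the Shapley value and the affine combinations of equal division and equal surplus division guarantee stability, apart from the rule used by the grand coalition. The characterization concerns the class of all games and relies on linearity. We have not determined the nonlinear rules that guarantee stability, nor the rules that do so on convex games alone.

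\end{document}
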